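# Decision-Friendly AUC for Any Number of Classes: Optimal Worst-Class False-Alarm Rates from $k$-Way AUC$_\mu$

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage approach to imbalanced multi-classification first learns scores by maximizing AUC$_\mu$ and then adds one threshold per class. Perfect thresholds imply a perfect AUC$_\mu$, but the approach needs an implication in the other direction. We study what threshold-free metrics of this kind guarantee.

We introduce $k$-way AUC$_\mu$, computed from one example of each of $k$ random classes. For $k=2$ and no ties it equals AUC$_\mu$. The false-alarm rate of a class is the class-balanced probability that it strictly outranks the true label. Let $\Phi^*$ be the best worst-class false-alarm rate attainable by thresholds. For every distribution, scoring function and number of classes $K\ge k$, we prove
$$\mathrm{kl}\big(1-\mathrm{AUC}^{(k)}_\mu\,\big\|\,\Phi^*\big)\le \frac{\ln k}{k-1}.$$
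Maximizing this metric over any hypothesis class and then tuning thresholds therefore has false-alarm regret $O(\sqrt{\log k/k})$, independently of $K$. No average of a $[0,1]$-valued function of such batches improves the approximation of $\Phi^*$ by more than a factor $O(\log k)$.

We also analyze a perfect score. With ties resolved in favor of the true label, the balanced top-$r$ accuracy it guarantees lies between $\min\{1,r(k-73)/K\}$ and $\min\{1,rk/K\}$. The upper value is exact when $k=2$ or $r\le5$. It is exact for all parameters if and only if the Caccetta–Häggkvist conjecture holds.

## Introduction

AUC is popular for imbalanced data because it depends neither on class frequencies nor on a decision threshold. With two classes, this freedom is harmless: a nearly optimal ranking can be converted into nearly optimal decisions (Balcan et al. 2008; Narasimhan and Agarwal 2013).

With more classes the situation is less clear. MAUC (Hand and Till 2001; Yang et al. 2021) can distinguish scoring functions that make identical decisions. Gao et al. (2023) showed that AUC$_\mu$ (Kleiman and Page 2019) avoids this defect, and that it equals one whenever some thresholds classify perfectly. They proposed to maximize AUC$_\mu$ first and to learn thresholds afterwards.

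This leaves the central question open. *Does a high value at the first stage mean that good thresholds exist at the second?* For AUC$_\mu$ itself the answer is no, since each pair of classes may require its own offset. The classical remedy, cyclic monotonicity, compares all $K$ classes at once and tolerates no noise.

We show that a number of examples independent of $K$ suffices, at any noise level, if decisions are measured by how often a class outranks the true label. Our metric lets each small batch choose its own thresholds. There are as many thresholds as examples, so severe overfitting might be expected. It does not occur, because of a minimax duality. When good thresholds do not exist, there is a certificate of this fact, and the certificate survives random subsampling of the classes. More related work is discussed in the Appendices.

Our contribution has three parts.

- **A distribution-free guarantee.** The $k$-way AUC$_\mu$ determines the optimal worst-class false-alarm rate within $\sqrt{\ln k/(2(k-1))}$, for any $K\ge k$. This gives regret and generalization bounds for two-stage learning. A companion theorem treats worst-class top-$r$ error when $r$ is a fixed fraction of $K$.
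- **Lower bounds.** The approximation error is optimal up to a logarithmic factor among metrics of order $k$. No such metric that awards a perfect score to perfect classifiers can certify accuracy or macro-F1 above $k/K$.
- **The meaning of a perfect score.** $\mathrm{AUC}_\mu=1$ guarantees balanced top-$r$ accuracy exactly $\min\{1,2r/K\}$. The same formula with $k$ in place of $2$ is equivalent to the Caccetta–Häggkvist conjecture.

## Learning Multi-Classifier with $k$-Way AUC$_\mu$

### Preliminary

**Notations.** There are $K$ classes, and $P_i$ is the law of an example of class $i$. A scoring function is a measurable map $f=(f^1,\dots,f^K)$ into $\mathbb R^K$. Under thresholds $\boldsymbol\tau\in\mathbb R^K$, class $j$ *beats* class $i$ at $x$ if
$$f^j(x)+\tau^j>f^i(x)+\tau^i .$$
A label is *in the top $r$* if fewer than $r$ classes beat it. Ties thus favor the true label. Our results concern only the laws of the score vectors, so they also apply after a margin is subtracted from the true label's score, which turns ties into errors.

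We write $\mathrm{kl}(a\|b)$ for the relative entropy between Bernoulli laws. Throughout, $2\le k\le K$ and $\kappa=\ln k/(k-1)$.

**Multiclass extensions of AUC.** A *batch* consists of a uniformly random $k$-subset $I$ of the classes and independent examples $x_i\sim P_i$, $i\in I$. For $I=\{i,j\}$, let
$$\Delta margin=\big(f^i(x_i)-f^i(x_j)\big)-\big(f^j(x_i)-f^j(x_j)\big).$$
Then AUC$_\mu$ is the probability that $\Delta margin>0$, with half credit for ties.

**Multi-classification.** The *false-alarm rate* of class $j$ and its optimal worst-class value are
$$\Phi_j(\boldsymbol\tau)=\frac1{K-1}\sum_{i\ne j}P_i(j\text{ beats }i),\qquad \Phi^*(f)=\inf_{\boldsymbol\tau}\max_j\Phi_j(\boldsymbol\tau).$$
For $K=2$, $\Phi^*$ is the usual minimax, or equal, error rate. In general, if every $\Phi_j\le\varepsilon$, then under balanced class weights at most $\varepsilon(K-1)$ classes beat the true label on average.

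We also consider
$$E_i(\boldsymbol\tau;\rho)=P_i\big(\text{at least }\rho(K-1)\text{ classes beat }i\big),\qquad E^*(f;\rho)=\inf_{\boldsymbol\tau}\max_iE_i(\boldsymbol\tau;\rho).$$
For $\rho=r/(K-1)$, this is the optimal worst-class top-$r$ error. None of these quantities depends on the class priors.

### AUC$_\mu$ in Decision Process

**Example 1 (Perfect AUC$_\mu$ without perfect thresholds).** Take one example from each of three classes, with
$$f(x_1)=[0,1,-2],\qquad f(x_2)=[-2,0,1],\qquad f(x_3)=[1,-2,0].$$
Every pair has $\Delta margin=1$, so $\mathrm{AUC}_\mu=1$. Correct decisions would require $\tau^1>\tau^2>\tau^3>\tau^1$.

The obstruction affects a whole family of metrics.

**Definition 1 (Metric of order $k$).** A metric of order $k$ has the form $M=\mathbb E\,h\big((i,f(x_i))_{i\in I}\big)$, where $h$ takes values in $[0,1]$ and may read all $K$ scores of each example. It is *admissible* if $M=1$ whenever some thresholds make the true label the unique maximizer almost surely.

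Admissibility is the second principle in Claim 1 of Gao et al. (2023). AUC$_\mu$ is admissible of order two.

**Proposition 1.** *There are a dataset with one example per class and a scoring function with the following properties. Every admissible metric of order $k$ equals $1$. For all $\boldsymbol\tau$ and $r$, at most $rk$ examples have their label in the top $r$. In particular, accuracy and macro-F1 are at most $k/K$ for all thresholds.*

Small batches therefore cannot certify top-1 decisions. The next metric shows how much they can certify.

**Definition 2 ($k$-way AUC$_\mu$).** For a batch, let
$$d=\min_{\boldsymbol t\in\mathbb R^I}\ \max_{j\in I}\ \#\{i\in I\setminus\{j\}: j\text{ beats }i\text{ at }x_i\text{ under }\boldsymbol t\}.$$
Define
$$\mathrm{AUC}^{(k)}_\mu(f)=1-\frac{\mathbb E\,d}{k-1}.$$

For $k=2$ we have $d=0$ if $\Delta margin\ge0$ and $d=1$ otherwise. Hence $\mathrm{AUC}^{(2)}_\mu=\mathrm{AUC}_\mu$ in the absence of ties. For every $k$, the metric is admissible. It is unchanged by adding a constant to all scores of one example, or to one class's score on all examples.

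## Methodology

We first prove a duality for thresholds and then apply it to the two stages. All proofs are in the Appendices.

### Duality for Decision Thresholds

For a nonempty set $S$ of classes and $\boldsymbol\sigma\in\mathbb R^S$, define $\Phi_j^S(\boldsymbol\sigma)$ by keeping only the terms $i\in S$ in $\Phi_j$. Define $E^S_i(\boldsymbol\sigma;\rho)$ by counting only beating classes in $S$. The normalization $K-1$ is unchanged in both.

**Theorem 1 (Threshold Duality).** *For every distribution, scoring function and $\rho\in(0,1]$,*
$$\Phi^*(f)=\sup_{S,\boldsymbol\sigma}\min_{j\in S}\Phi^S_j(\boldsymbol\sigma),\qquad E^*(f;\rho)=\sup_{S,\boldsymbol\sigma}\min_{i\in S}E^S_i(\boldsymbol\sigma;\rho).$$

Thus thresholds can fail only if some group of classes can be made to fail simultaneously against one another. This is a form of the nonlinear Collatz–Wielandt principle (Nussbaum 1986; Gaubert and Gunawardena 2004), for which we give a direct proof. What matters here is that both sides can be checked on a random subset of classes.

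### Maximization of $k$-Way AUC$_\mu$

**Theorem 2 (Main Theorem).** *For every distribution, scoring function, $2\le k\le K$ and real $\lambda$,*
$$\mathbb E\,e^{\lambda d}\le k\,\big(1-\Phi^*+\Phi^*e^{\lambda}\big)^{k-1}.\tag{1}$$
*Consequently $\varphi=1-\mathrm{AUC}_\mu^{(k)}(f)$ satisfies $\mathrm{kl}(\varphi\|\Phi^*)\le\kappa$, and*
$$|\varphi-\Phi^*|\le\sqrt{\kappa/2},\qquad \Phi^*\le\varphi+\sqrt{2\varphi\kappa}+\kappa.\tag{2}$$
*Moreover, for every $\gamma>0$, a single batch satisfies*
$$\mathbb P\Big(\Big|\frac d{k-1}-\Phi^*\Big|\ge\gamma\Big)\le2k\,e^{-2(k-1)\gamma^2}.\tag{3}$$

**Corollary 1 (Regret Transfer).** *Let $\mathcal F$ be any class of scoring functions, and let $\hat f\in\mathcal F$ maximize $\mathrm{AUC}^{(k)}_\mu$ over $\mathcal F$ up to $\eta$. Then*
$$\Phi^*(\hat f)\le\inf_{f\in\mathcal F}\Phi^*(f)+\eta+\sqrt{2\kappa}.$$
*If some $f\in\mathcal F$ has $\Phi^*(f)=0$, then $\Phi^*(\hat f)\le\eta+\sqrt{2\eta\kappa}+\kappa$.*

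**Remark 1.** By (3), $O(\gamma^{-2}\log(1/\gamma))$ examples estimate $\Phi^*$ within $\gamma$ with high probability. For large $K$, almost all classes are then unseen. The performance of the best thresholds can be estimated long before those thresholds can be learned.

The Hungarian algorithm gives a one-sided certificate in polynomial time.

**Corollary 2 (Matching Certificate).** *Assign the $k$ labels of a batch bijectively to its examples so as to maximize the total score, and let $m$ examples be mislabelled. Then $d\le m$. Hence $u=\mathbb E\,m/(k-1)$ satisfies $\Phi^*\le u+\sqrt{2u\kappa}+\kappa$.*

The duality also handles top-$r$ error if each sampled class supplies several examples.

**Theorem 3 (Worst-Class Top-$r$ Error).** *Draw $k$ random classes and $k$ independent examples from each. Let $\hat E(\rho)$ be the value of $E^*(f;\rho)$ for this empirical $k$-class problem. For $\rho\in(0,1]$ and $\gamma>0$, with probability at least $1-4k^2e^{-2(k-1)\gamma^2}$,*
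$$E^*(f;\rho+\gamma)-\gamma\le\hat E(\rho)\le E^*(f;\rho-\gamma)+\gamma .$$

No other metric of order $k$ improves much on Theorem 2.

**Theorem 4 (Lower Bounds).**

*(a) There is an absolute constant $c>0$ such that, for all sufficiently large $k$ and all even $K\ge k$, every metric $M$ of order $k$ satisfies $|1-M-\Phi^*|\ge c/\sqrt{k\ln k}$ for some distribution and scoring function.*

*(b) Fix $\gamma\in(0,1)$. For all sufficiently large $k$, there is a problem with $\Phi^*\ge(1-\gamma)\ln k/k$ on which every admissible metric of order $k$ is at least $1-\exp(-k^{\gamma/2})$.*

Part (b) shows that the additive term $\kappa$ in (2) is asymptotically sharp, including its constant.

### Decisions under a Perfect Score

Let $V(K,k,r)$ be the balanced top-$r$ accuracy guaranteed by a perfect score. That is, $V$ is the infimum, over all $K$-class problems with $\mathrm{AUC}^{(k)}_\mu=1$, of the supremum of that accuracy over thresholds.

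Digraphs below have no loops or parallel arcs, but may have cycles of length two. Let $n(k,r)$ be the largest $n$ such that every digraph on at most $n$ vertices with minimum outdegree at least $r$ has a directed cycle of length at most $k$. Joining each element of $\mathbb Z_{rk+1}$ to its next $r$ elements shows that $n(k,r)\le rk$. The conjecture of Caccetta and Häggkvist (1978) states that equality always holds.

**Theorem 5 (Perfect Score).** *If $\mathrm{AUC}^{(k)}_\mu=1$, then for any set of at most $n(k,r)$ classes, some thresholds put the label of almost every example of those classes in the top $r$. Consequently*
$$\min\{1,n(k,r)/K\}\le V(K,k,r)\le\min\{1,rk/K\}.$$
*For given $k$ and $r$, the upper bound is attained for all $K\ge k$ if and only if $n(k,r)=rk$.*

**Corollary 3.** *We have $V(K,k,r)=\min\{1,rk/K\}$ if $k=2$, or $r\le5$, or $k\ge2r-2$. In all cases $V(K,k,r)\ge\min\{1,r(k-73)/K\}$.*

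**Remark 2.** This is the exact converse of Proposition 2 of Gao et al. (2023). A perfect AUC$_\mu$ guarantees thresholds that put the true label in the top $\lceil K/2\rceil$, and no shorter list is guaranteed. The guaranteed top-1 accuracy is exactly $2/K$.

### Decision Thresholds Learning

The proof of Theorem 1 supplies the second stage. Fix a target level $\varepsilon$.

**Descent.** Start from $\boldsymbol\tau=0$ and visit the classes cyclically. Whenever $\Phi_j(\boldsymbol\tau)>\varepsilon$, lower $\tau^j$ to the largest value at which $\Phi_j\le\varepsilon$.

For top-$r$ error, one instead raises the threshold of each failing class.

**Proposition 2.** *Consider a finite dataset with integer scores, where any two scores of one example differ by at most $W$. If level $\varepsilon$ is attainable, the descent attains it after at most $K(K-1)W$ updates.*

The procedure thus also decides attainability, and it computes $d$ when applied to a batch. Its running time is pseudo-polynomial. In contrast, reweighting classes to minimize empirical misclassification cost is NP-hard (Bourke et al. 2008).

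## Generalization Analysis

Consider the linear class $\mathcal F=\{f_w:w\in\mathbb R^p\}$ with $f_w^j(x)=\langle w,\psi(x,j)\rangle$, for a fixed feature map $\psi$. Let $\hat f$ minimize the average of $d$ over $N$ independent batches. Let $\hat{\boldsymbol\tau}$ minimize the empirical value of $\max_j\Phi_j$ for $\hat f$, on a fresh sample of $N'$ examples per class.

**Theorem 6 (Generalization Error Bound).** *With probability at least $1-2\delta$, the scoring function $\hat f$ satisfies*
$$\max_j\Phi_j(\hat{\boldsymbol\tau})\le\inf_{f\in\mathcal F}\Phi^*(f)+\sqrt{2\kappa}+2\Delta_1+2\Delta_2,$$
*where*
$$\Delta_1=2\sqrt{\frac{2p\ln(Nk^k+1)}N}+\sqrt{\frac{\ln(2/\delta)}{2N}},\qquad \Delta_2=\sqrt{\frac{\ln(2K^2/\delta)}{2N'}}.$$

**Remark 3.** For fixed $p$, the first-stage sample size does not depend on $K$. The second stage needs only logarithmically many examples per class. This is a statistical guarantee; we do not claim that the first-stage minimization is efficient.

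## Conclusion

Ranking first and thresholding afterwards has a distribution-free guarantee for worst-class false alarms, once pairs are replaced by batches of $k$ classes. The error is $O(\sqrt{\log k/k})$ regardless of the number of classes, and this is optimal up to a logarithmic factor. Certifying high top-1 accuracy with an admissible metric requires $k$ proportional to $K$. The paper is theoretical, and efficient surrogates for $k$-way AUC$_\mu$ remain to be developed and tested.

## Appendices

### Related Work

The volume under the ROC surface (Scurfield 1996; Feng et al. 2026) compares one example from every class. The success of an optimal assignment within a group is the GroupMatch score of Zhu, Zhang, and Tang (2025). Zheng, Achanta, and Benjamini (2018) extrapolate accuracy from subsets of classes for classifiers that score each class separately, without jointly tuned thresholds. Kong and Valiant (2018) estimate optimal linear performance from too few samples to learn, under distributional assumptions. To our knowledge, no earlier multiclass AUC of order independent of $K$ has a distribution-free guarantee for optimally tuned thresholds.

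Exact solvability of threshold inequalities is characterized by cyclic monotonicity (Rockafellar 1966; Rochet 1987). Pairwise conditions suffice on convex domains (Saks and Yu 2005), an assumption we do not make.

Several ingredients come from other fields. Collatz–Wielandt duality is linked to mean-payoff games by Akian, Gaubert, and Guterman (2012). Our descent resembles value iteration for those games (Brim et al. 2011). Sampling a subgraph of large minimum degree is the idea behind the acyclicity test of Bender and Ron (2002). Subsampling for dense constraint problems over finite alphabets was studied by Alon et al. (2003). The approximation argument in Theorem 4(a) is in the spirit of Cai and Low (2011). A different equivalence with the Caccetta–Häggkvist conjecture, concerning voting, appears in arXiv:2612.20914.

### Cycles

Given one example $x_i$ for each class in some set, put $c_{ij}=f^j(x_i)-f^i(x_i)$. The *weight* of a cycle of distinct classes $i_1,\dots,i_\ell$, with $\ell\ge2$, is $\sum_sc_{i_si_{s+1}}$, where indices are cyclic. We use two standard facts.

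- **(C1)** If each class of a cycle is beaten at its own example by the next class, then the weight is positive. Indeed, the thresholds telescope.
- **(C2)** For a set $A$ of ordered pairs, the inequalities $c_{ij}+\tau^j-\tau^i\le0$, $(i,j)\in A$, are solvable if and only if no cycle in $A$ has positive weight.

**Lemma 1.** *If all cycles of a batch have negative weight, then $h=1$ on that batch for every admissible metric.*

*Proof.* Increase all $c_{ij}$ by a small positive constant and apply (C2). This gives thresholds on $I$ under which each true label is the unique maximizer within $I$. Give the remaining classes sufficiently low thresholds. Give each of them one example with a sufficiently high score for its own label. The resulting dataset is classified perfectly, so $M=1$ on it. The original batch has positive probability in this dataset, so $h=1$ on that batch. ∎

### Proof of Proposition 1

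Identify the classes with $\mathbb Z_K$, and put $\theta=k+1/(2K)$. Set $f^i(x_i)=0$ and
$$f^j(x_i)=1-\theta\,\frac{(j-i)\bmod K}{K}\qquad(j\ne i).$$
A cycle of length $\ell$ that winds $w\ge1$ times around $\mathbb Z_K$ has weight $\ell-\theta w$. This is negative for $\ell\le k$. By Lemma 1, every admissible metric of order $k$ equals $1$.

Fix $\boldsymbol\tau$, and call a class good if its example has its label in the top $r$. Suppose there are $n>rk$ good classes. Among the next $r$ good classes after a good class $i$, in cyclic order, at least one does not beat $i$. Draw an arc from $i$ to such a class.

These arcs contain a cycle, of some length $\ell$ and winding number $w$. Its weight is at most zero, so $\ell\le\theta w$. Each arc advances at most $r$ positions among the good classes, so $wn\le r\ell$. Hence $n\le r\theta<rk+1$, using $r<K$. This is a contradiction.

For $r=1$, at most $k$ classes have nonzero recall, which bounds accuracy and macro-F1 by $k/K$. ∎

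### Proof of Theorem 1

**A common form.** For each $j$, let $\xi^j$ be a random vector with coordinates in $[-\infty,\infty)$. For an integer $r\ge1$ and $j\in S$, put
$$g_j^S(t)=\mathbb P\big(\#\{i\in S\setminus\{j\}:\xi^j_i+t_j-t_i>0\}\ge r\big).$$
Write $g_j$ when $S$ contains all classes. Both criteria have this form.

- For $\Phi_j$, take $r=1$ and $t=\boldsymbol\tau$. Draw $i\ne j$ uniformly and $x\sim P_i$. Set $\xi^j_i=f^j(x)-f^i(x)$, and set the other coordinates to $-\infty$.
- For $E_j$, take $r=\lceil\rho(K-1)\rceil$ and $t=-\boldsymbol\tau$. Draw $x\sim P_j$ and set $\xi^j_i=f^i(x)-f^j(x)$ for all $i$.

The function $g_j$ is nondecreasing in $t_j$ and nonincreasing in the other coordinates. It tends to zero as $t_j\to-\infty$, and it is lower semicontinuous by Fatou's lemma. We must show
$$\inf_t\max_jg_j(t)=\sup_{S,s}\min_{j\in S}g_j^S(s).$$

**Weak duality.** Given $t$ and $(S,s)$, choose $j\in S$ maximizing $t_j-s_j$. Then $t_j-t_i\ge s_j-s_i$ for all $i\in S$, so $g_j(t)\ge g_j^S(s)$. This proves "$\ge$".

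**Descent.** If the left side is zero, we are done. Otherwise fix $0<\varepsilon<\inf_t\max_jg_j(t)$. Start from $t=0$ and visit the coordinates cyclically. Whenever $g_j(t)>\varepsilon$, lower $t_j$ to the largest value at which $g_j\le\varepsilon$. This value exists by the properties above.

Let $S$ be the set of coordinates that tend to $-\infty$. If $S$ were empty, the iterates would converge. Since $g_j\le\varepsilon$ after every visit to $j$, lower semicontinuity would give $\max_jg_j\le\varepsilon$ at the limit. This is impossible, so $S\ne\emptyset$. Coordinates outside $S$ stay above some constant $-B$.

**The certificate.** Stop at a time $T$ when every coordinate in $S$ has been lowered at least once, and let $t$ be the current vector. For $j\in S$, let $t^{(j)}$ be the vector immediately after the latest lowering of $j$. Then $t^{(j)}_j=t_j$. Any increase of this coordinate in $t^{(j)}$ makes $g_j>\varepsilon$. Letting the increase tend to zero gives
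$$\mathbb P\big(\#\{i\ne j:\xi_i^j+t_j-t_i^{(j)}\ge0\}\ge r\big)\ge\varepsilon.\tag{4}$$

We now make these inequalities strict. Number the elements of $S$ by $\nu(j)\in\{1,\dots,|S|\}$, in the order of their latest lowerings. Let $\beta>0$ be the smallest of these latest decrements, and put $s_j=t_j+\beta\nu(j)/K$. For distinct $i,j\in S$,
$$s_j-s_i>t_j-t_i^{(j)}.$$
If $\nu(i)<\nu(j)$, this holds because $t_i^{(j)}=t_i$. If $\nu(i)>\nu(j)$, it holds because $t_i^{(j)}\ge t_i+\beta$ and $\nu(i)-\nu(j)<K$.

Together with (4), this yields
$$g^S_j(s)\ge\varepsilon-\sum_{i\notin S}\mathbb P\big(\xi^j_i\ge-B-t_j\big)\qquad(j\in S).$$
As $T\to\infty$, we have $t_j\to-\infty$ for every $j\in S$, so the sums vanish. Letting $\varepsilon$ increase to $\inf_t\max_jg_j(t)$ proves "$\le$". ∎

### Proof of Theorem 2

Fix $j$. Let $B_i$, $i\ne j$, be independent Bernoulli variables, independent of $I$, whose means $p_i$ have average $\bar p$. Conditionally on $j\in I$, the set $I\setminus\{j\}$ is a uniform $(k-1)$-subset of the other classes. Maclaurin's inequality for the nonnegative numbers $1-p_i+p_ie^\lambda$ gives, for every real $\lambda$,
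$$\mathbb E\Big[\exp\Big(\lambda\sum_{i\in I\setminus\{j\}}B_i\Big)\,\Big|\,j\in I\Big]\le(1-\bar p+\bar pe^\lambda)^{k-1}.\tag{5}$$

**The case $\lambda\ge0$.** Take $\varepsilon>\Phi^*$ and $\boldsymbol\tau$ with all $\Phi_j(\boldsymbol\tau)\le\varepsilon$. Let $Y_j$ count the classes $i\in I\setminus\{j\}$ that $j$ beats at $x_i$ under $\boldsymbol\tau$. Then $d\le\max_{j\in I}Y_j$, so $e^{\lambda d}\le\sum_{j\in I}e^{\lambda Y_j}$. Apply (5), sum using $\mathbb P(j\in I)=k/K$, and let $\varepsilon\downarrow\Phi^*$.

**The case $\lambda<0$.** The claim is trivial if $\Phi^*=0$. Otherwise take $0<\varepsilon<\Phi^*$. Theorem 1 gives $(S,\boldsymbol\sigma)$ with $\Phi_j^S(\boldsymbol\sigma)\ge\varepsilon$ for every $j\in S$. In particular $|S|\ge\varepsilon(K-1)$.

For $j\in I\cap S$, let $Z_j$ count the classes $i\in(I\cap S)\setminus\{j\}$ that $j$ beats at $x_i$ under $\boldsymbol\sigma$. For $j\in I\setminus S$, put $Z_j=|I\cap S|$. Each $Z_j$ is a sum as in (5), with $\bar p\ge\varepsilon$.

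We have $d\ge\min_{j\in I}Z_j$. If $I\cap S\ne\emptyset$, this follows from weak duality applied to the batch with certificate $(I\cap S,\boldsymbol\sigma)$. Otherwise the minimum is zero. Hence $e^{\lambda d}\le\sum_{j\in I}e^{\lambda Z_j}$. Apply (5) and let $\varepsilon\uparrow\Phi^*$. This proves (1).

**Consequences.** By Jensen's inequality,
$$\lambda\varphi-\ln(1-\Phi^*+\Phi^*e^\lambda)\le\kappa\qquad\text{for all }\lambda .$$
The supremum of the left side is $\mathrm{kl}(\varphi\|\Phi^*)$. Pinsker's inequality gives the first bound in (2). The usual Chernoff–Hoeffding argument applied to (1) gives (3).

For the second bound in (2), first suppose $\varphi>0$. For $p\ge\varphi$,
$$\mathrm{kl}(\varphi\|p)\ge p-\varphi-\varphi\ln(p/\varphi),$$
and the right side is strictly increasing in $p$. Put $v=\sqrt{2\kappa/\varphi}$. At $p=\varphi(1+v+v^2/2)=\varphi+\sqrt{2\varphi\kappa}+\kappa$, the right side is at least $\varphi v^2/2=\kappa$, because $1+v+v^2/2\le e^v$. So $\Phi^*$ cannot exceed this value. If $\varphi=0$, use $\mathrm{kl}(0\|p)\ge p$. ∎

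### Proof of Corollaries 1 and 2

For Corollary 1, apply the first bound in (2) to $\hat f$ and to a comparator $f$. If $\Phi^*(f)=0$, then $\mathrm{kl}(\varphi\|0)\le\kappa$ forces $\mathrm{AUC}_\mu^{(k)}(f)=1$. Thus $\hat f$ has $\varphi\le\eta$, and the second bound in (2) applies.

For Corollary 2, apply Theorem 1 to the batch. The criteria take finitely many values, so the supremum is attained. We obtain $(S,\boldsymbol\sigma)$ in which each $j\in S$ beats at least $d$ other classes of $S$ at their examples.

Let $C\subseteq S$ consist of the classes whose examples the optimal assignment labels correctly. If $C$ is empty, then $m\ge|S|>d$. Otherwise, the beating relation has no cycle within $C$. By (C1), relabelling along such a cycle would increase the total score. So some $j\in C$ beats no class of $C$. The classes of $S$ that it beats, at least $d$ in number, are all mislabelled. Hence $d\le m$, and (2) finishes the proof. ∎

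### Proof of Theorem 3

Put $\alpha=e^{-2(k-1)\gamma^2}$. We use Hoeffding's (1963) inequality, with and without replacement.

**Upper bound.** This is trivial if $\rho\le\gamma$. Otherwise fix $a>E^*(f;\rho-\gamma)$ and $\boldsymbol\tau$ with all $E_i(\boldsymbol\tau;\rho-\gamma)\le a$.

For each sampled example, the other $k-1$ sampled classes form a uniform subset of its rivals. Except with probability $k^2\alpha$, every example beaten by a fraction at least $\rho$ of its sampled rivals is beaten by a fraction at least $\rho-\gamma$ of all its rivals. Except with probability $k\alpha$, examples of the latter kind form a fraction at most $a+\gamma$ of each sampled class. Then $\hat E(\rho)\le a+\gamma$.

**Lower bound.** We may assume $E^*(f;\rho+\gamma)>0$, so that $\rho+\gamma\le1$. Fix $0<a<E^*(f;\rho+\gamma)$. Theorem 1 gives $(S,\boldsymbol\sigma)$ with $E_i^S(\boldsymbol\sigma;\rho+\gamma)\ge a$ for all $i\in S$. Then
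$$|S|\ge(\rho+\gamma)(K-1)+1\ge\gamma K,$$
so $\mathbb P(I\cap S=\emptyset)\le(1-\gamma)^k\le\alpha$.

Apply the same two concentration bounds in the opposite direction, counting only beating classes in $S$. Except with probability $(k^2+k)\alpha$, every class in $I\cap S$ has a fraction at least $a-\gamma$ of its examples beaten by at least $\rho(k-1)$ classes of $I\cap S$. Weak duality gives $\hat E(\rho)\ge a-\gamma$.

In each bound, let $a$ tend to its limiting value. The total failure probability is at most $(2k^2+2k+1)\alpha\le4k^2\alpha$. ∎

### Proof of Theorem 4

**(a)** Split the classes into two equal groups. An example gives score $0$ to the other classes of its group and score $-2$ to the opposite group. Its own label has score $-1$ if the example is *bad* and $+1$ otherwise. For $|z|\le1/2$, let examples be bad with probability $\frac12+z$ in the first group and $\frac12-z$ in the second.

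Put $b=(K/2-1)/(K-1)$, which is at least $1/3$ for $K\ge4$. Zero thresholds give false-alarm rates $b(\frac12\pm z)$. For any thresholds, the class with the largest threshold in a group beats the label of every bad example of the other classes in that group. Hence
$$\Phi^*=b\,(\tfrac12+|z|).$$

The value $M(z)$ of the metric is a real polynomial in $z$. Since $0\le h\le1$, for complex $z$ we have
$$|M(z)|\le\big(|\tfrac12+z|+|\tfrac12-z|\big)^k\le(1+4|z|^2)^{k/2}.$$
On the circle of radius $R=\sqrt{\ln k/k}$, this is at most $k^2$. By Cauchy's estimates, the Taylor polynomial of degree $L=\lceil3\log_2k\rceil$ differs from $M$ by at most $k^22^{-L}\le1/k$ on $[-R/2,R/2]$.

Bernstein (1914) proved that every polynomial of degree at most $L$ differs from $|z|$ by at least $c_0a/L$ somewhere on $[-a,a]$, where $c_0>0$ is absolute. Therefore
$$\max_{|z|\le R/2}|1-M(z)-\Phi^*|\ge\frac{c_0R}{6L}-\frac1k\ge\frac c{\sqrt{k\ln k}}$$
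for large $k$.

**(b)** Let $q=\lfloor k/((1-\gamma)\ln k)\rfloor$ and $K=qs$, with $s$ large. Take one example per class of $\mathbb Z_K$. Set $f^i(x_i)=0$. Set $f^j(x_i)=1$ if $(j-i)\bmod K\in\{1,\dots,s\}$, and $f^j(x_i)=-K$ otherwise.

For any thresholds, the class with the largest threshold beats its $s$ predecessors. So
$$\Phi^*\ge s/(K-1)>1/q\ge(1-\gamma)\ln k/k .$$

Split $\mathbb Z_K$ into $q$ blocks of $s$ consecutive classes. A cycle using an arc of weight $-K$ has negative weight. A cycle using only arcs of weight $1$ visits every block. By Lemma 1, $h=1$ on every batch that misses a block.

As $s\to\infty$, the probability of meeting all blocks tends to the probability that $k$ independent uniform balls occupy all $q$ bins. Bin occupancies are negatively associated (Dubhashi and Ranjan 1998), so this limit is at most
$$\big(1-(1-1/q)^k\big)^q\le\exp\big(-q(1-1/q)^k\big)=\exp\big(-k^{\gamma+o(1)}\big).$$
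Take $k$ large and then $s$ large. ∎

### Proof of Theorem 5 and Corollary 3

Suppose $\mathrm{AUC}^{(k)}_\mu=1$, and put
$$\bar c_{ij}=\operatorname*{ess\,sup}_{x\sim P_i}\big(f^j(x)-f^i(x)\big)>-\infty .$$
Almost surely $d=0$. By (C2), every cycle of at most $k$ classes has weight at most zero almost surely. The examples are independent, so the same bound holds for the weights $\bar c_{ij}$. Cycles of length two show that all $\bar c_{ij}$ are finite.

Let $T$ contain at most $n(k,r)$ classes. Consider the deterministic problem on $T$ with score differences $\bar c_{ij}$. Suppose no thresholds put every label in the top $r$. Then $r\le|T|-1$, and the optimal worst-class top-$r$ error is $1$. Theorem 1 gives $S\subseteq T$ and $\boldsymbol\sigma$ such that each $i\in S$ is beaten by at least $r$ members of $S$.

Draw arcs from each class to those that beat it. This digraph has minimum outdegree at least $r$, so it contains a cycle of length at most $k$. By (C1) the cycle has positive weight, a contradiction.

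The required thresholds on $T$ therefore exist, and they work almost surely for the original problem. Since the $\bar c_{ij}$ are finite, the classes outside $T$ can be given thresholds so low that they almost surely beat no label in $T$. This proves the first claim and the lower bound on $V$. The upper bound is Proposition 1. The two bounds agree if $n(k,r)=rk$.

If $n(k,r)<rk$, there is a digraph on $K=n(k,r)+1\le rk$ vertices with minimum outdegree at least $r$ and no cycle of length at most $k$. It has some cycle, so $K>k$. Set $f^i(x_i)=0$, and let $f^j(x_i)$ be $1$ on arcs $i\to j$ and $-K$ otherwise. Every cycle of at most $k$ classes has negative weight, so $\mathrm{AUC}^{(k)}_\mu=1$. For any thresholds, the class with the smallest threshold is beaten by all its out-neighbors. Thus $V\le1-1/K<1=\min\{1,rk/K\}$. This proves Theorem 5.

For Corollary 3, consider an $n$-vertex digraph of minimum outdegree at least $r$. We use the following facts (see Sullivan 2006).

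- If $n\le2r$, it has more than $\binom n2$ arcs, and hence a cycle of length two.
- It has a cycle of length at most $\lceil n/r\rceil$ if $r\le5$ (Caccetta and Häggkvist 1978; Hamidoune 1987; Hoàng and Reed 1987), or if $n\ge2r^2-3r+1$ (Shen 2000).
- It has a cycle of length at most $n/r+73$ (Shen 2002).

When $k\ge2r-2$, pad a digraph on at most $rk$ vertices to exactly $rk$ vertices, giving each new vertex $r$ arcs into the original digraph. This creates no cycles, and $rk\ge2r^2-3r+1$. Hence $n(k,r)=rk$ in the three stated cases, and $n(k,r)\ge r(k-73)$ always. ∎

### Proof of Proposition 2

Use the notation of the proof of Theorem 1, and let $t^*$ attain level $\varepsilon$. If two consecutive sorted coordinates of $t^*$ differ by more than $W$, shift the upper part down until the gap equals $W$. Every satisfied inequality $\xi_i^j+t_j-t_i\le0$ remains satisfied. After doing this for all gaps and translating, we may assume $-(K-1)W\le t_j^*\le0$ for all $j$.

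The descent always satisfies $t\ge t^*$. Indeed, if $t\ge t^*$, then replacing $t_j$ by $t_j^*$ gives $g_j\le g_j(t^*)\le\varepsilon$, so no update goes below $t_j^*$. All iterates are integral, and each update decreases a coordinate by at least one. There are thus at most $K(K-1)W$ updates. ∎

### Proof of Theorem 6

By (C2), $d\le a$ exactly when one can delete at most $a$ pairs $(i,j)$ for each $j$ and leave no cycle of positive weight. So $d$ is determined by which cycles of the batch have positive weight.

A batch has at most $k^k$ cycles, and each weight is linear in $w$. By Sauer's lemma, the $N$ values of $d$ form at most $(Nk^k+1)^p$ distinct vectors as $w$ varies. Massart's finite-class lemma and the standard Rademacher bound (Mohri, Rostamizadeh, and Talwalkar 2018) show that the empirical mean of $d/(k-1)$ is uniformly within $\Delta_1$ of its expectation, with probability at least $1-\delta$. Corollary 1 then applies with $\eta=2\Delta_1$.

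Now condition on $\hat f$. The quantity $P_i(j\text{ beats }i)$ is a one-dimensional tail probability evaluated at $\tau^i-\tau^j$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) to all ordered pairs of classes. With probability at least $1-\delta$, every empirical $\Phi_j(\boldsymbol\tau)$ is within $\Delta_2$ of its true value, uniformly in $\boldsymbol\tau$. Hence $\max_j\Phi_j(\hat{\boldsymbol\tau})\le\Phi^*(\hat f)+2\Delta_2$. ∎

## References

Akian, M.; Gaubert, S.; and Guterman, A. 2012. Tropical Polyhedra Are Equivalent to Mean Payoff Games. *Int. J. Algebra Comput.* 22.

Alon, N.; Fernandez de la Vega, W.; Kannan, R.; and Karpinski, M. 2003. Random Sampling and Approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67.

Balcan, M.-F.; Bansal, N.; Beygelzimer, A.; Coppersmith, D.; Langford, J.; and Sorkin, G. 2008. Robust Reductions from Ranking to Classification. *Machine Learning* 72.

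Bender, M.; and Ron, D. 2002. Testing Properties of Directed Graphs: Acyclicity and Connectivity. *Random Struct. Algorithms* 20.

Bernstein, S. 1914. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37.

Bourke, C.; Deng, K.; Scott, S.; Schapire, R.; and Vinodchandran, N. 2008. On Reoptimizing Multi-Class Classifiers. *Machine Learning* 71.

Brim, L.; Chaloupka, J.; Doyen, L.; Gentilini, R.; and Raskin, J.-F. 2011. Faster Algorithms for Mean-Payoff Games. *Formal Methods Syst. Des.* 38.

Caccetta, L.; and Häggkvist, R. 1978. On Minimal Digraphs with Given Girth. *Congr. Numer.* 21.

Cai, T.; and Low, M. 2011. Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional. *Ann. Statist.* 39.

Dubhashi, D.; and Ranjan, D. 1998. Balls and Bins: A Study in Negative Dependence. *Random Struct. Algorithms* 13.

Feng, K.; Hong, H.; Li, J.; and Wei, W. 2026. Optimal Allocation and Volume under Surface. arXiv:2609.38875.

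Gao, P.; Xu, Q.; Wen, P.; Shao, H.; He, Y.; and Huang, Q. 2023. Towards Decision-Friendly AUC: Learning Multi-Classifier with AUC$_\mu$. In *AAAI*.

Gaubert, S.; and Gunawardena, J. 2004. The Perron–Frobenius Theorem for Homogeneous, Monotone Functions. *Trans. AMS* 356.

Hamidoune, Y. 1987. A Note on Minimal Directed Graphs with Given Girth. *J. Combin. Theory B* 43.

Hand, D.; and Till, R. 2001. A Simple Generalisation of the Area Under the ROC Curve for Multiple Class Classification Problems. *Machine Learning* 45.

Hoàng, C.; and Reed, B. 1987. A Note on Short Cycles in Digraphs. *Discrete Math.* 66.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *JASA* 58.

Kleiman, R.; and Page, D. 2019. AUC$_\mu$: A Performance Metric for Multi-Class Machine Learning Models. In *ICML*.

Kong, W.; and Valiant, G. 2018. Estimating Learnability in the Sublinear Data Regime. In *NeurIPS*.

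Massart, P. 1990. The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality. *Ann. Probab.* 18.

Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2018. *Foundations of Machine Learning*. MIT Press.

Narasimhan, H.; and Agarwal, S. 2013. On the Relationship Between Binary Classification, Bipartite Ranking, and Binary Class Probability Estimation. In *NeurIPS*.

Nussbaum, R. 1986. Convexity and Log Convexity for the Spectral Radius. *Linear Algebra Appl.* 73.

Rochet, J.-C. 1987. A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context. *J. Math. Econ.* 16.

Rockafellar, R. T. 1966. Characterization of the Subdifferentials of Convex Functions. *Pacific J. Math.* 17.

Saks, M.; and Yu, L. 2005. Weak Monotonicity Suffices for Truthfulness on Convex Domains. In *ACM EC*.

Scurfield, B. 1996. Multiple-Event Forced-Choice Tasks in the Theory of Signal Detectability. *J. Math. Psychol.* 40.

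Shen, J. 2000. On the Girth of Digraphs. *Discrete Math.* 211.

Shen, J. 2002. On the Caccetta–Häggkvist Conjecture. *Graphs Combin.* 18.

Sullivan, B. 2006. A Summary of Results and Problems Related to the Caccetta–Häggkvist Conjecture. arXiv:math/0605646.

*The Percentile Distortion of Asymmetric Maximal Lotteries and the Surprising Equivalence to the Caccetta–Häggkvist Conjecture.* 2026. arXiv:2612.20914.

Yang, Z.; Xu, Q.; Bao, S.; Cao, X.; and Huang, Q. 2021. Learning with Multiclass AUC: Theory and Algorithms. arXiv:2107.13171.

Zheng, C.; Achanta, R.; and Benjamini, Y. 2018. Extrapolating Expected Accuracies for Large Multi-Class Problems. *JMLR* 19.

Zhu, Y.; Zhang, J.; and Tang, F. 2025. Test-Time Matching: Unlocking Compositional Reasoning in Multimodal Models. arXiv:2510.07632.
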